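\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\title{A strongly polynomial solution of water filling games\\
with arbitrary fading gains, common noise\\ and common crosstalk below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the water filling game of $L$ users on $n$ parallel channels
under average power constraints. The fading gains are arbitrary positive
numbers. Each channel has a positive noise level and a crosstalk
coefficient in $(0,1)$, both common to all users. Altman, Avrachenkov and
Garnaev solved this game when all users have the same gains and all
channels have the same crosstalk coefficient. We remove both assumptions.
The Nash equilibrium remains unique, and it can be found exactly with
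$O((nL)^9)$ arithmetic operations and comparisons, whatever the values of
the data. On rational data the algorithm is strongly polynomial. Its basis
is an estimate showing that a small relative error $\eps$ in the water
filling conditions changes the water levels by a relative amount
$O(L^2\eps)$. We also show that uniqueness can fail, for every crosstalk
coefficient in $(0,1)$, if the noise depends on the user.
\end{abstract}

\noindent{\bf Key-words:} power control, water filling game, fading, Nash
equilibrium, strongly polynomial algorithm

\section{Introduction}

A transmitter in a wireless or DSL network divides its power among
frequency bands or among the states of a fading environment. When several
transmitters do so selfishly and treat each other's signals as noise, they
play the ``Water Filling Game'' \cite{YGC02,LP06,SPB08}. Altman,
Avrachenkov and Garnaev \cite{AAG07} state this game for $L$ users and $n$
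channels, with a fading gain $\alpha^j_i$ for user $j$ on channel $i$, and
with one noise level and one crosstalk coefficient $g_i\in(0,1)$ per
channel. They then assume that $\alpha^j_i$ does not depend on $j$ and that
$g_i$ does not depend on $i$. Their main theorem says that this symmetric
game has a unique Nash equilibrium, which can be constructed in finitely
many operations (see also \cite{AAG11}). The construction orders the users
by their power budgets and solves a triangular system. If the users fade
differently, there is no such order. The abstract of \cite{TSG11}, which is
the only part of that work we have consulted, announces closed form
strategies for a variant with different gains and a price for power. It
states no uniqueness result or complexity bound.

General results cover three parts of the model. The first is weak
interference. The equilibrium is unique and iterative water filling
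converges if the matrix with zero diagonal and entries
$\max_i g_i\alpha^k_i/\alpha^j_i$ has spectral radius below one, where the
maximum is over the channels that both $j$ and $k$ may use \cite{SPB08}.
This fails as soon as all users may use a channel with $(L-1)g_i\ge1$. The
second is equal gains. Here the equilibrium minimizes a quadratic potential
\cite{LP06}. It can be written as a separable convex flow cost, so that
V\'egh's strongly polynomial algorithm \cite{V16} applies. The third is the
boundary case $g_1=\dots=g_n=1$. This game has a logarithmic potential and,
for almost all gains, a unique equilibrium \cite{MBML12}. Its potential is
that of a linear Fisher market, so that Orlin's algorithm \cite{O10}
applies. Neither potential describes the game with unequal gains and
$0<g_i<1$. Recently, polynomial algorithms have also appeared for
approximating fixed points of contractions in the maximum norm (see the
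account of OpenAI's work in \cite{CSG26}). Their running time depends on
the contraction factor and on the precision, and we do not use them.

In this paper we solve the whole model stated in \cite{AAG07}. For
arbitrary positive gains, arbitrary $g_i\in(0,1)$ and noise levels common
to the users, the equilibrium is unique (Theorem~\ref{thmUnique}) and can
be computed exactly in $O((nL)^9)$ operations (Theorem~\ref{thmMain}). The
bound does not depend on the data. In particular, it is unaffected when
some crosstalk coefficients approach one. We have not tried to reduce the
exponent, and in the symmetric case the formulas of \cite{AAG07} are much
faster.

The step specific to this game is the comparison estimate of
Lemma~\ref{lmComp}, which takes the place of a potential. The other
ingredients adapt known ideas. Uniqueness follows from the scaling argument
used for gross substitutes \cite{ABH59} and for standard interference
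functions \cite{Y95}. Cutting a sorted list at its first large gap is a
device used for markets in \cite{DM15}. Our approximation procedure is of
the $\eps$-relaxation type \cite{GT90,TB00}. Fixing one variable at a time
from approximate solutions goes back to Tardos \cite{T85}. Solving a trial
linear system and then measuring its error is the scheme of V\'egh
\cite{V16}, and parametric search is due to Megiddo \cite{M79}.

Section~\ref{sec:game} describes the game. Section~\ref{sec:unique} proves
uniqueness and the comparison estimate. Sections~\ref{sec:fill}
and~\ref{sec:start} show how to approximate the water levels, and
Sections~\ref{sec:trial} and~\ref{sec:exact} turn the approximations into
the exact equilibrium. Section~\ref{sec:example} contains an example.

\section{Water filling game with arbitrary fading gains}
\label{sec:game}

There are $L$ users and $n$ channels. Channel $i$ has a weight $\pi_i>0$, a
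noise level $N_i>0$ and a crosstalk coefficient $g_i\in(0,1)$. User $j$ has
gains $\alpha^j_i>0$ and a budget $\bar T^j>0$. A strategy of user $j$ is a
non-negative vector $T^j=(T^j_1,\dots,T^j_n)$ with
$\sum_i\pi_iT^j_i=\bar T^j$, and the payoff is
$$
v^j(T)=\sum_{i=1}^n\pi_i\ln\left(1+
\frac{\alpha^j_iT^j_i}{N_i+g_i\sum_{k\ne j}\alpha^k_iT^k_i}\right).
$$
These assumptions are in force unless we say otherwise. A pair $(i,j)$ is
called a {\it link}, and a {\it node} is a user or a channel. An
{\it operation} is an addition, subtraction, multiplication, division or
comparison.

Put
$$
U_i(T)=N_i+g_i\sum_{k=1}^L\alpha^k_iT^k_i,\qquad
H^j(T)=\sum_{i=1}^n\pi_iT^j_i ,
$$
and, for positive vectors $u=(u_1,\dots,u_n)$ and $w=(w^1,\dots,w^L)$,
$$
P^j_i(u,w)=\frac{1}{1-g_i}\left[w^j-\frac{u_i}{\alpha^j_i}\right]_+ .
$$
The map $P$ is non-decreasing in $w$, non-increasing in $u$ and positively
homogeneous of degree one. We write $p=(u,w)$ and call the coordinate $p_x$
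the {\it level} of node $x$. Inequalities between vectors are understood
coordinatewise.

The payoff $v^j$ is concave in $T^j$, and
$$
\frac{\partial v^j}{\partial T^j_i}
=\frac{\pi_i\alpha^j_i}{U_i(T)+(1-g_i)\alpha^j_iT^j_i}>0 .
$$
Writing the Lagrange multiplier of user $j$ as $1/w^j$, we can therefore
express the Kuhn--Tucker conditions as follows.

\begin{Theorem}
\label{thmKT}
A profile $T$ is a Nash equilibrium if and only if, for some positive levels
$(u,w)$,
\begin{equation}
\label{eqNE}
T=P(u,w),\qquad U(T)=u,\qquad H(T)=\bar T .
\end{equation}
\end{Theorem}

With crosstalk equal to one there can be a continuum of equilibria
\cite[Proposition~1]{AAG07}. The assumption of common noise cannot be
dropped either.

\begin{Proposition}
\label{prNoise}
Let $g\in(0,1)$. If the noise may depend on the user, there is a game with
$L=n=2$ and $g_1=g_2=g$ that has more than one Nash equilibrium.
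\end{Proposition}

\begin{proof}
Take unit weights and budgets, and let $a=2/g$. Give user $j$ gain $1$ and
noise $1$ on channel $j$, and gain $a$ and noise $2a$ on the other channel.
If each user $j$ puts all power on channel $j$, the marginal payoff is $1/2$
there and $a/(2a+g)<1/2$ on the other channel. If the users exchange
channels, the marginal payoff is $a/(3a)=1/3$ on the occupied channel and
$1/(1+ga)=1/3$ on the other one. Both profiles are equilibria.
\end{proof}

\section{Uniqueness and stability of the water levels}
\label{sec:unique}

\begin{Theorem}
\label{thmUnique}
The system (\ref{eqNE}) has exactly one solution $(T^*,p^*)$ with positive
levels. Hence the game of Section~\ref{sec:game} has a unique Nash
equilibrium.
\end{Theorem}

\begin{proof}
A game with non-empty compact convex strategy sets and continuous payoffs,
each concave in the player's own strategy, has an equilibrium \cite{R65}.
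Let $(T,u,w)$ and $(\tilde T,\tilde u,\tilde w)$ be two solutions, and put
$\lambda=\max\{1,\max_jw^j/\tilde w^j\}$. If $u_i>\lambda\tilde u_i$, then
$T^k_i\le\lambda\tilde T^k_i$ for all $k$. This gives
$u_i\le N_i+\lambda(\tilde u_i-N_i)\le\lambda\tilde u_i$, a contradiction.
So $u\le\lambda\tilde u$. If $\lambda>1$, a user with
$w^j=\lambda\tilde w^j$ has $T^j\ge\lambda\tilde T^j$, which violates the
budget equation. Thus $\lambda=1$ and $(u,w)\le(\tilde u,\tilde w)$. By
symmetry the two solutions coincide.
\end{proof}

The same proof works if the interference is
$\sum_{k\ne j}g^k_i\alpha^k_iT^k_i$ with $g^k_i\in(0,1)$ depending on the
interfering user. The rest of the paper does need one coefficient per
channel.

For the algorithm we need a quantitative form of
Theorem~\ref{thmUnique} that also allows negative powers. Assign to each
link a {\it law} $\phi^j_i$, which is one of the three functions
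$z\mapsto[z]_+$, $z\mapsto z$ and $z\mapsto0$. A pair $(T,p)$ with real $T$
and positive $p=(u,w)$ is an {\it $\eps$-state} if on every link
\begin{equation}
\label{eqState}
(1-g_i)T^j_i=\phi^j_i\left(\theta^j_iw^j-u_i/\alpha^j_i\right)
\quad\mbox{for some }\theta^j_i\in[e^{-\eps},e^{\eps}].
\end{equation}
For $Q\ge1$ the state is {\it $Q$-bounded} if
$\sum_i\pi_i|T^j_i|\le QH^j(T)$ for all $j$. A state with $T\ge0$ is
$1$-bounded. The {\it excess} of user $j$ is $\bar T^j-H^j(T)$, and the
excess of channel $i$ is $U_i(T)-u_i$. Throughout,
$$
\kappa=26L^2,\qquad K=30L^2 .
$$

\begin{Lemma}
\label{lmComp}
Let $(T,p)$ and $(\tilde T,\tilde p)$ be $Q$-bounded $\eps$-states for the
same laws, where $0\le KQ\eps\le1$. Suppose that every node $x$ with
$p_x>\tilde p_x$ has non-negative excess in the first state and
non-positive excess in the second. Then $p\le e^{\kappa Q\eps}\tilde p$.
\end{Lemma}

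\begin{proof}
Put $h^j=\ln(w^j/\tilde w^j)$, $k_i=\ln(u_i/\tilde u_i)$ and
$h=\max_jh^j$. For the first state define
$$
\tau^j_i=\frac{\theta^j_i\alpha^j_iw^j}{u_i},\qquad
t^j_i=1+\frac{(1-g_i)\alpha^j_iT^j_i}{u_i},\qquad
\mu^j_i=1-\frac1{t^j_i},
$$
and mark the same quantities for the second state by a tilde. According to
the law of the link, $t^j_i$ equals $\max\{\tau^j_i,1\}$, $\tau^j_i$ or $1$.
Hence $t^j_i>0$, and
\begin{equation}
\label{eqMono}
\ln\frac{t^j_i}{\tilde t^j_i}\mbox{ lies between $0$ and }
\ln\frac{\tau^j_i}{\tilde\tau^j_i},\qquad
\left|\ln\frac{\tau^j_i}{\tilde\tau^j_i}-(h^j-k_i)\right|\le2\eps .
\end{equation}

{\it Step 1: reduction to the users.} If $k_i>0$, the assumption on the
excesses gives
\begin{equation}
\label{eqChan}
\frac{g_i}{1-g_i}\sum_j(t^j_i-1)\ge1-\frac{N_i}{u_i}
>1-\frac{N_i}{\tilde u_i}\ge\frac{g_i}{1-g_i}\sum_j(\tilde t^j_i-1).
\end{equation}
Then $t^j_i>\tilde t^j_i$ for some $j$, and $k_i<h+2\eps$ by
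(\ref{eqMono}). So it suffices to prove that $h+2\eps\le\kappa Q\eps$.

{\it Step 2: the top group of users.} List the users by decreasing $h^j$.
Let $S$ be the part of the list before the first gap larger than $4\eps$,
or the whole list if there is no such gap. With
$c=\min_{j\in S}h^j-2\eps$ and $D=4L\eps$ we have
\begin{equation}
\label{eqGap}
c\le h^j-2\eps\le h^j+2\eps\le c+D\ \mbox{ for }j\in S,\qquad
h^j+2\eps<c\ \mbox{ for }j\notin S .
\end{equation}
It remains to show that $c\le22L^2Q\eps$, and we may assume $c>0$.

{\it Step 3: one channel.} We claim that for every $i$
\begin{equation}
\label{eqKey}
\sum_{j\in S}(\mu^j_i-\tilde\mu^j_i)\ge-2LD\,\Sigma_i,\qquad
\mbox{where }\Sigma_i=\sum_{j\in S}(|\mu^j_i|+|\tilde\mu^j_i|).
\end{equation}
We omit the index $i$. If $k\le c$, then $t^j\ge\tilde t^j$ on $S$ by
(\ref{eqMono}) and (\ref{eqGap}), and the claim holds.

Let $k>c$. Then $t^j\le\tilde t^j$ outside $S$, so (\ref{eqChan}) gives
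$\sum_{j\in S}(t^j-\tilde t^j)>0$. In particular $t^j>\tilde t^j$ for some
$j\in S$, which forces $k<c+D$. Consequently $t^j\ge e^{-D}\tilde t^j$ for
all $j\in S$. Let $z$ be the largest of the numbers $t^j$, $\tilde t^j$ with
$j\in S$. Then
$$
\sum_{j\in S}(\mu^j-\tilde\mu^j)
=\sum_{j\in S}\frac{t^j-\tilde t^j}{t^j\tilde t^j}
\ge\sum_{j\in S}(t^j-\tilde t^j)
\left(\frac1{t^j\tilde t^j}-\frac1{z^2}\right).
$$
A term of the last sum can be negative only if $t^j<\tilde t^j\le z$. Its
absolute value is then
$$
\left(1-\frac{t^j}{\tilde t^j}\right)
\left(\frac1{t^j}-\frac{\tilde t^j}{z^2}\right)
\le D\left(\frac1{t^j}-\frac{t^j}{z^2}\right)
\le2D\left(\frac1{t^j}-\frac1z\right)\le2D\,\Sigma .
$$
The last inequality holds because $1/t^j-1/z=(1-1/z)-\mu^j$ is a difference
of two of the numbers $\mu^l$, $\tilde\mu^l$ with $l\in S$. This proves
(\ref{eqKey}).

{\it Step 4: summation over the channels.} If $T^j_i\ne0$, then
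$t^j_i=\tau^j_i$. Therefore, on every link,
\begin{equation}
\label{eqMoney}
\frac{\mu^j_i}{1-g_i}=\frac{T^j_i}{\theta^j_iw^j},
\end{equation}
and likewise in the second state. Put $B=\sum_{j\in S}H^j(T)/w^j$ and
$\tilde B=\sum_{j\in S}H^j(\tilde T)/\tilde w^j$. A user in $S$ has
$h^j\ge c>0$, and hence $0\le H^j(T)\le\bar T^j\le H^j(\tilde T)$. So
$\tilde B>0$ and $0\le B\le e^{-c}\tilde B$.

Multiply (\ref{eqKey}) by $\pi_i/(1-g_i)$ and sum over $i$. By
(\ref{eqMoney}) and $Q$-boundedness, the left side is at most
$B-\tilde B+(e^\eps-1)Q(B+\tilde B)$, and the right side is at least
$-2LDe^\eps Q(B+\tilde B)$. Since $\eps\le1/30$, we obtain
$$
\tilde B-B\le\xi(B+\tilde B),\qquad
\xi=(8L^2\eps e^\eps+e^\eps-1)Q\le10L^2Q\eps\le\frac13 .
$$
Thus $c\le\ln\frac{1+\xi}{1-\xi}\le2.2\,\xi\le22L^2Q\eps$.
\end{proof}

We measure the error of a positive vector of levels by
$$
d(p)=\max_x\left|\ln(p_x/p^*_x)\right| .
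$$

\section{A water filling algorithm with discrete levels}
\label{sec:fill}

The procedure {\sc Fill} receives a {\it ladder} for every node. This is an
increasing sequence of at most $R$ positive numbers, called rungs, in which
the ratio of consecutive terms is at most $e^\eps$. The procedure maintains
powers $T$ and levels $p$. Initially every node is on its lowest rung and
$T=P(p)$.

Draw an arc from user $j$ to channel $i$ when $T^j_i<P^j_i(p)$, and from
$i$ to $j$ when $T^j_i>P^j_i(p)$. To {\it push} along an arc means to move
$T^j_i$ towards $P^j_i(p)$. The arc disappears when the two become equal. A
change of $T^j_i$ by $\Delta$ changes the excess of $j$ by $-\pi_i\Delta$
and the excess of $i$ by $g_i\alpha^j_i\Delta$. So a push lowers the excess
at the tail and raises it at the head, in a fixed proportion.

As long as some node $x$ has positive excess, {\sc Fill} walks from $x$
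along arcs. It stops at the first node $y$, possibly $x$ itself, for which
one of the following cases occurs, and makes the corresponding step.
\begin{itemize}
\item[(a)] The excess of $y$ is negative. Push along the path from $x$ to
$y$ at rates that keep the excesses of the inner nodes constant. Stop when
an arc disappears or the excess of $x$ or $y$ reaches zero.
\item[(b)] The excess of $y$ is non-negative and no arc leaves $y$. Raise
$y$ to its next rung, keeping $T$ fixed. If there is no next rung, the
procedure fails.
\item[(c)] The walk returns to $y$ and so closes a cycle. Choose positive
rates on the cycle that keep the excesses of its nodes other than $y$
constant. If these rates do not lower the excess of $y$, push until an arc
disappears. Otherwise add a push along the path from $x$ to $y$ (if
$x\ne y$) at rates such that only the excess of $x$ changes. Push until an
arc disappears or the excess of $x$ reaches zero.
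\end{itemize}
All free choices are made by smallest index. The procedure {\it succeeds}
if it ends with no positive excess and every node has been raised at least
once. It then returns $p$.

\begin{Lemma}
\label{lmFill}
Let $0<K\eps\le1$. (i) {\sc Fill} ends after $O(n^2L^2R)$ operations.
(ii) If it succeeds, then $d(p)\le K\eps$. (iii) It succeeds if the ladder
of every node $x$ starts at or below $e^{-K\eps}p^*_x$ and ends at or above
$e^{K\eps}p^*_x$.
\end{Lemma}

\begin{proof}
(i) There are at most $(n+L)R$ raises. Arcs are created only by raises, on
the links of the raised node, so at most $2nLR$ pushing steps delete an arc.
A step of either kind increases the number of nodes with non-zero excess by
at most one. Every other step decreases this number. Hence there are
$O(nLR)$ steps, and each takes $O(nL)$ operations.

(ii) Let $p^-=(u^-,w^-)$ consist of the preceding rungs, with $p^-_x=p_x$
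if $x$ has not been raised. At all times
\begin{equation}
\label{eqInv}
P(u,w^-)\le T\le P(u^-,w).
\end{equation}
Indeed, pushes move $T$ towards $P(u,w)$, which lies between these bounds. A
user is raised only when $T\ge P(u,w)$ on all its links, and a channel only
when $T\le P(u,w)$ on all its links. So raises preserve (\ref{eqInv}) as
well. With $\lambda=e^\eps$, monotonicity and homogeneity of $P$ now give
\begin{gather*}
P(u,w/\lambda)\le T\le P(u/\lambda,w)\le P(u,\lambda w),\\
P(u^-,w^-/\lambda)\le P(\lambda u^-,w^-)\le T\le P(u^-,\lambda w^-).
\end{gather*}
By continuity, $(T,p)$ and $(T,p^-)$ are $1$-bounded $\eps$-states for the
law $[z]_+$ on all links. So is the equilibrium $(T^*,p^*)$, whose excesses
vanish.

A node that has been raised has non-negative excess in $(T,p^-)$. This is
true just after each raise. Later, a pushing step lowers only the excess of
its starting node, and leaves that excess non-negative in $(T,p)$, hence
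also in $(T,p^-)$.

Lemma~\ref{lmComp} therefore yields two implications:
\begin{align}
\mbox{no excess in $(T,p)$ is positive}
&\ \Longrightarrow\ p\ge e^{-\kappa\eps}p^*,\label{eqLow}\\
\mbox{every node with $p^-_x>p^*_x$ has been raised}
&\ \Longrightarrow\ p\le e^\eps p^-\le e^{(\kappa+1)\eps}p^*.\label{eqUp}
\end{align}
After a successful run both apply, and $\kappa+1<K$.

(iii) Now (\ref{eqUp}) applies at all times, so no node reaches its top
rung. Thus the procedure ends with no positive excess. By (\ref{eqLow}),
every node has then left its lowest rung.
\end{proof}

\begin{Lemma}
\label{lmHalf}
Given levels $p$ and a number $\Lambda\in(0,1]$ with $d(p)\le\Lambda$, one
can find levels with error at most $\Lambda/2$ in $O(n^2L^4)$ operations.
\end{Lemma}

\begin{proof}
Take $\eps=\Lambda/(2K)$ and the rungs $(1+\eps)^sp_x$ for integers
$|s|\le6K$. Since $6K\ln(1+\eps)\ge3K\eps=\Lambda+K\eps$,
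Lemma~\ref{lmFill} applies.
\end{proof}

\section{A recursive construction of the starting levels}
\label{sec:start}

To start {\sc Fill} we need levels whose error is bounded in terms of $n$
and $L$ alone. They are obtained by treating the channels in the order of
their weights. Number the channels so that $\pi_1\ge\dots\ge\pi_n$, and put
$b^j_i=\bar T^j/\pi_i$. Starting from $W^j_0=+\infty$, define for
$i=1,\dots,n$
\begin{equation}
\label{eqRec}
\begin{split}
u^0_i&=\max\Bigl\{N_i,\ g_i\max_j\alpha^j_i\min\{b^j_i,W^j_{i-1}\}\Bigr\},\\
W^j_i&=\min\Bigl\{W^j_{i-1},\ \max\{b^j_i,u^0_i/\alpha^j_i\}\Bigr\}.
\end{split}
\end{equation}
Let $p^0=(u^0,W_n)$, where $W_n=(W^1_n,\dots,W^L_n)$.

\begin{Lemma}
\label{lmStart}
We have $d(p^0)\le(n+1)\ln(4nL)$. Levels with error at most $1$ can be found
in $O((nL)^5)$ operations.
\end{Lemma}

\begin{proof}
In this proof $(T,u,w)$ denotes the equilibrium. By (\ref{eqNE}),
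$$
g_i\alpha^j_iT^j_i\le u_i,\qquad
w^j\le u_i/\alpha^j_i+(1-g_i)T^j_i ,
$$
with equality in the second relation when $T^j_i>0$. It follows that
$T^j_i\le\min\{b^j_i,w^j\}$ and $g_i\alpha^j_iw^j\le u_i$. Hence
\begin{equation}
\label{eqF}
F_i\le u_i\le(L+1)F_i,\qquad
F_i=\max\Bigl\{N_i,\ g_i\max_j\alpha^j_i\min\{b^j_i,w^j\}\Bigr\}.
\end{equation}
Put $V^j_i=\min_{l\le i}\max\{b^j_l,u_l/\alpha^j_l\}$ and $V^j_0=+\infty$.
Since $w^j\le u_l/\alpha^j_l+b^j_l$ for all $l$, we have $w^j\le2V^j_n$. On
some channel $T^j_l\ge b^j_l/n$, and there
$w^j\ge\max\{b^j_l/n,u_l/\alpha^j_l\}$. Thus
\begin{equation}
\label{eqV}
V^j_n/n\le w^j\le2V^j_n .
\end{equation}
Moreover $\min\{b^j_i,V^j_n\}=\min\{b^j_i,V^j_{i-1}\}$, because
$b^j_l\ge b^j_i$ for $l\ge i$.

Let $C=4nL$. By (\ref{eqF}) and (\ref{eqV}), $u_i$ is within a factor $C$ of
the first right side of (\ref{eqRec}) with $V^j_{i-1}$ in place of
$W^j_{i-1}$. By induction on $i$, the ratios $u^0_i/u_i$ and $W^j_i/V^j_i$
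lie in $[C^{-i},C^i]$. Together with (\ref{eqV}) this proves the first
claim.

For the second claim, run {\sc Fill} with $\eps=1/K$ and the rungs
$(1+\eps)^sp^0_x$ for $|s|\le2K((n+1)\lceil\log_2C\rceil+1)$, and apply
Lemma~\ref{lmFill}.
\end{proof}

\section{A trial solution on a given set of links}
\label{sec:trial}

The {\it slack} of a link is
$$
\sigma^j_i=\ln\frac{u^*_i}{\alpha^j_iw^{j*}} .
$$
The link carries power at the equilibrium exactly when its slack is
negative. Slacks can be arbitrarily close to zero, so Lemma~\ref{lmHalf}
alone gives no bound in terms of $n$ and $L$ on the work needed to find
their signs. In this section we pass directly to the precision at which the
next positive slack can be detected.

Fix the constants
$$
\Gamma=2^{3nL},\qquad M=4Kn\Gamma^2,\qquad \eta_0=\frac1{10K},\qquad
\eps_0=\frac{\eta_0}{12M}.
$$
By Lemma~\ref{lmStart} and $O(nL)$ applications of Lemma~\ref{lmHalf}, we
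compute once and for all levels $\hat p=(\hat u,\hat w)$ with
$d(\hat p)\le\eps_0$.

For a non-empty set $A$ of links let
$\delta(A)=\max_{(i,j)\in A}[\sigma^j_i]_+$. Call $A$ {\it admissible} if it
contains all links of negative slack and $2M\delta(A)\le\eta_0$. The set
\begin{equation}
\label{eqA0}
A_0=\{(i,j):\ \hat u_i\le(1+4\eps_0)\alpha^j_i\hat w^j\}
\end{equation}
is admissible, because $e^{2\eps_0}\le1+4\eps_0$ and
$\delta(A_0)\le6\eps_0$.

For an admissible $A$ and $\eta\in(0,\eta_0]$, consider the following linear
system in $(T,p)$:
\begin{equation}
\label{eqTrial}
\begin{aligned}
&U(T)=u,\qquad H(T)=\bar T,\qquad T^j_i=0\ \mbox{ for }(i,j)\notin A,\\
&|\pi_iT^j_i|\le\bar T^j\ \mbox{ for all links},\qquad
|p_x-\hat p_x|\le\hat p_x/(2\Gamma)\ \mbox{ for all nodes},\\
&\left|(1-g_i)T^j_i+u_i/\alpha^j_i-w^j\right|\le\eta\hat w^j/M
\ \mbox{ for }(i,j)\in A .
\end{aligned}
\end{equation}
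It has at most $3nL$ unknowns. Every row has the form $|f_l|\le r_l$ with an
affine function $f_l$ and a radius $r_l\ge0$; the equations have radius
zero. The parameter $\eta$ occurs only in the radii.

We solve such a system approximately by Gaussian elimination. Take the
unknowns in turn. Among the unused rows in which the current unknown has a
coefficient $a_l\ne0$, choose as pivot the first one with the smallest
$r_l/|a_l|$, and eliminate the unknown from the other unused rows. The radii
are not changed. If there is no such row, set the unknown to zero. Finally,
find the remaining unknowns by setting all pivot rows equal to zero.

\begin{Lemma}
\label{lmGauss}
If a system $|f_l|\le r_l$ in $m$ unknowns has a solution, then the point
found by this elimination satisfies $|f_l|\le2^mr_l$ for all $l$.
\end{Lemma}

\begin{proof}
Let $z$ be a solution. A step with pivot row $q$ replaces $f_l$ by
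$f_l-(a_l/a_q)f_q$, where $|a_l/a_q|r_q\le r_l$. So after $s$ steps the
unused rows satisfy $|f_l(z)|\le2^sr_l$. At the end these rows are
constants. All pivot rows vanish at the computed point. Hence each original
row takes the same value there as its last version, which is zero or one of
these constants.
\end{proof}

The procedure {\sc Test}$(\eta)$ applies this elimination to
(\ref{eqTrial}) and obtains a point $(\tilde T,\tilde p)$. It fails if
$\tilde p$ is not positive. Otherwise it runs {\sc Fill} on the rungs
$$
(1+s\eta)\tilde p_x,\qquad s=-5K,\dots,5K,
$$
and has the same outcome as {\sc Fill}.

\begin{Lemma}
\label{lmTest}
Let $A$ be admissible and $0<\eta\le\eta_0$. Then {\sc Test}$(\eta)$ takes
$O((nL)^4)$ operations. If it succeeds, its output satisfies
$d(p)\le2K\eta$. If $\eta\ge2M\delta(A)$, it succeeds.
\end{Lemma}

\begin{proof}
Since $5K\eta\le1/2$, the rungs are positive and their consecutive ratios
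are at most $e^{2\eta}$. The elimination takes $O((nL)^3)$ operations. So
the first two claims follow from Lemma~\ref{lmFill} with $\eps=2\eta$.

Let $\eta\ge2M\delta$, where $\delta=\delta(A)$. Then the equilibrium solves
(\ref{eqTrial}). Indeed, $|p^*_x-\hat p_x|\le2\eps_0\hat p_x$, and the left
side of the last line is at most
$(e^\delta-1)w^{j*}\le2\delta\hat w^j$.

By Lemma~\ref{lmGauss}, the point $(\tilde T,\tilde p)$ satisfies
(\ref{eqTrial}) with the radii multiplied by $\Gamma$. Hence its excesses
vanish, $\tilde T=0$ outside $A$, $\tilde p\ge\hat p/2$ and
$\sum_i\pi_i|\tilde T^j_i|\le n\Gamma\bar T^j$. On $A$ we have
$$
(1-g_i)\tilde T^j_i=\theta^j_i\tilde w^j-\tilde u_i/\alpha^j_i,\qquad
|\theta^j_i-1|\le2\Gamma\eta/M\le1/2 .
$$
Give the law $z\mapsto z$ to the links of $A$ and the law $z\mapsto0$ to the
others. Put $Q=n\Gamma$ and $\eps'=4\Gamma\eta/M$. Then
$(\tilde T,\tilde p)$ is a $Q$-bounded $\eps'$-state. So is the equilibrium,
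with $\ln\theta^j_i=[\sigma^j_i]_+\le\delta\le\eps'$ on $A$. Since
$KQ\eps'=\eta\le1$, Lemma~\ref{lmComp} applies in both directions and gives
$d(\tilde p)\le\eta$.

Finally, $\ln(1-5K\eta)+\eta\le-2K\eta$ and
$\ln(1+5K\eta)-\eta\ge2K\eta$. So {\sc Fill} succeeds by
Lemma~\ref{lmFill}(iii).
\end{proof}

The number $\delta(A)$ is unknown, but a suitable $\eta$ can be found by
parametric search. The argument does not require the outcome of {\sc Test}
to be monotone in $\eta$.

\begin{Lemma}
\label{lmSearch}
Given an admissible set $A$, one can find in $O((nL)^8)$ operations a number
$\eta$ and levels $p$ such that
$$
0\le\eta\le2M\delta(A),\qquad d(p)\le2K\eta .
$$
\end{Lemma}

\begin{proof}
Once the outcomes of its comparisons are fixed, every number computed by
{\sc Test}$(\eta)$ is an affine function of $\eta$. In the elimination,
$\eta$ affects only the choice of pivots, so $\tilde p$ is constant and the
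rungs are affine. In {\sc Fill}, the rates of a push do not depend on
$\eta$, and its length is selected from finitely many affine functions.

We run {\sc Test} with $\eta$ as a symbol, storing the two coefficients of
each number. We maintain an interval $(\eta_1,\eta_2)$, initially
$(0,\eta_0)$, with two properties: {\sc Test}$(\eta_2)$ succeeds, and either
$\eta_1=0$ or {\sc Test}$(\eta_1)$ fails. Each comparison asks for the sign
of an affine function. If the function is not constant and its root lies in
the interval, we run {\sc Test} numerically at the root. The root replaces
$\eta_2$ after a success and $\eta_1$ after a failure. The sign is then
constant on the interval, and the symbolic run continues. In total we make
$O((nL)^4)$ numerical runs.

In the end {\sc Test} follows the same branch for all
$\eta\in(\eta_1,\eta_2)$. If this branch fails, then
$\eta_2\le2M\delta(A)$ by Lemma~\ref{lmTest}. We return $\eta_2$ and the
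output of {\sc Test}$(\eta_2)$.

If the branch succeeds, its output is an affine function $p(\eta)$ with
$e^{-2K\eta}p^*\le p(\eta)\le e^{2K\eta}p^*$ on the interval. By continuity
this also holds at $\eta_1$. We have $\eta_1\le2M\delta(A)$, again by
Lemma~\ref{lmTest}, and we return $\eta_1$ and $p(\eta_1)$.
\end{proof}

\section{Exact solution for the $L$ person game}
\label{sec:exact}

We can now construct the equilibrium by discarding unused links one at a
time.

{\it Initial step.} Compute $\hat p$, and set $A=A_0$ as in (\ref{eqA0}).

{\it Search step.} Find $\eta$ and $p$ by Lemma~\ref{lmSearch}. If $\eta=0$,
return $P(p)$ and stop.

{\it Deletion step.} Starting from $\Lambda=2K\eta$, apply
Lemma~\ref{lmHalf} until the error bound is at most $\eta/(10M)$. With the
resulting levels $p=(u,w)$, delete from $A$ a link for which
$u_i/(\alpha^j_iw^j)$ is largest. Go back to the search step.

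\begin{Theorem}
\label{thmMain}
Consider the game of Section~\ref{sec:game} with arbitrary positive $\pi_i$,
$N_i$, $\alpha^j_i$, $\bar T^j$ and arbitrary $g_i\in(0,1)$. The above
algorithm finds its unique Nash equilibrium exactly in $O((nL)^9)$
operations. For rational data, all intermediate numbers have bit length
polynomial in that of the data. Thus the algorithm is strongly polynomial.
\end{Theorem}

\begin{proof}
Suppose that $A$ is admissible at the start of a search step. If $\eta=0$,
then $d(p)=0$ and $P(p)=T^*$. If $\eta>0$, then
$\delta(A)\ge\eta/(2M)>0$, and the deletion step reaches
$d(p)\le\delta(A)/5$. Every number $\ln(u_i/(\alpha^j_iw^j))$ is within
$2d(p)$ of $\sigma^j_i$. So the deleted link has slack at least
$\delta(A)-4d(p)>0$, and $A$ remains admissible.

An admissible set is not empty, so there are at most $nL$ search steps. Each
costs $O((nL)^8)$ operations. A deletion step uses Lemma~\ref{lmHalf}
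$\lceil\log_2(20KM)\rceil=O(nL)$ times, so it costs $O((nL)^5)$ operations,
as does the initial step. This gives the bound $O((nL)^9)$.

Now let the data be rational, and call a number {\it short} if its bit
length is polynomial in that of the data. The constants of
Section~\ref{sec:trial} are short. So are the coordinates of $p^0$, each of
which is a product of $O(n)$ data and their inverses.

A step of {\sc Fill} replaces the entries of $T$ by linear combinations of
the current entries, the rungs, the noise levels and the budgets. The
coefficients depend only on the values of $\pi$, $g$ and $\alpha$ along one
path and one cycle, and they are short uniformly over all steps. If the
numbers are written over a common denominator, each step therefore adds
polynomially many bits. Hence {\sc Fill} produces short numbers from short
rungs. An application of Lemma~\ref{lmHalf} multiplies each level by one
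power $(1+\eps)^s$ with $|s|\le6K$. So $O(nL)$ consecutive applications,
started with short levels and a short $\Lambda$, give short levels. In
particular, $\hat p$ is short.

The entries arising in Gaussian elimination are ratios of minors of the
original system \cite{E67}, and are short. These observations also apply to
both coefficients of every affine function in the symbolic run. Thus the
roots at which {\sc Test} is run are short. Earlier roots affect only the
branch taken and do not enter these coefficients. Finally, one round of the
algorithm passes nothing but the set $A$ to the next, so bit lengths do not
accumulate between rounds.
\end{proof}

The equilibrium has an explicit form in terms of the sets
$A_i=\{j:T^{j*}_i>0\}$ found by the algorithm. By (\ref{eqNE}),
\begin{equation}
\label{eqClosed}
u^*_i=\frac{(1-g_i)N_i+g_i\sum_{k\in A_i}\alpha^k_iw^{k*}}
{1+(|A_i|-1)g_i},\qquad
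T^{j*}_i=\begin{cases}
\dfrac{w^{j*}-u^*_i/\alpha^j_i}{1-g_i},& j\in A_i,\\[2mm]
0,& j\notin A_i,
\end{cases}
\end{equation}
and the budget constraints become $L$ linear equations for $w^*$. In the
symmetric game the sets $A_i$ are nested, which is what allows these
equations to be put in the triangular form of \cite{AAG07}.

\section{Numerical example}
\label{sec:example}

Let $L=n=3$, $\pi_i=1/3$, $N=(2,11,2)$, $g=(1/2,2/3,3/4)$ and
$\bar T=(4/3,7/3,7/3)$. The gains of the three users are
$$
\alpha^1=(4,2,4),\qquad\alpha^2=(3,7,1),\qquad\alpha^3=(1,5,2).
$$
Substitution into (\ref{eqNE}) shows that $w^*=(4,6,8)$, $u^*=(12,35,14)$
and
$$
T^{1*}=(2,0,2),\qquad T^{2*}=(4,3,0),\qquad T^{3*}=(0,3,4).
$$
The sets $A_1=\{1,2\}$, $A_2=\{2,3\}$ and $A_3=\{1,3\}$ are not nested, so
the hierarchy of the symmetric game is absent. The condition of
\cite{SPB08} fails too. Even if its maxima are taken only over the channels
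shared at the equilibrium, its matrix maps $w^*$ to
$(21/4,\,136/21,\,58/5)>w^*$, and so has spectral radius above one. By
Theorem~\ref{thmUnique}, this equilibrium is nevertheless the only one.

\section{Conclusion}

Neither the uniqueness of the equilibrium nor its exact construction depends
on the symmetry assumed in \cite{AAG07}. It is enough that on each channel
the users share the noise level and a crosstalk coefficient in $(0,1)$.
Under these assumptions the equilibrium can be computed in strongly
polynomial time for arbitrary positive gains. Uniqueness can fail with
crosstalk equal to one or with noise that depends on the user. If the
crosstalk coefficient lies in $(0,1)$ but depends on the interfering user,
the equilibrium is still unique. We leave open whether a strongly polynomial
algorithm exists in that case.

\end{document}
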